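# Universal Computation by Many-Cluster Rhythms in Neuronal Networks with Global Inhibition and Long Coupling Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how complicated clustered firing can be in the network of Ryu and Campbell, where identical, mutually uncoupled excitable cells interact with one inhibitory cell through delayed synapses. We assume that the network has an ordinary stable rhythm with $q$ clusters and brief excitatory volleys. We also assume that the slow variable of the inhibitory cell moves at a voltage-independent rate in each phase, and near its firing level no faster when silent than when active. We prove that if $q$ is large enough, then for every sufficiently long delay and every sufficiently large population, the network stably simulates a universal Turing machine on a tape of length proportional to the delay. The program is stored in the cluster sizes and the tape in the firing times, so both belong to the initial state. Under two further conditions, three clusters already give exponentially many stable rhythms. For one specially chosen finite network, deciding from the delay and the initial state whether the excitatory cells ever fire in synchrony is PSPACE-hard. These results are proved in the singular limit. The firing patterns persist for all time in the delay differential equations when the time scales are sufficiently separated, depending on the delay. For suitable parameters, the multistability and the simulation occur in the explicit equations used by Ryu and Campbell.

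## 1. Introduction

A population of neurons under common inhibition may fire in synchrony, or it may split into clusters that take turns. Both behaviors appear in models of thalamic sleep rhythms [1, 2]. Rhythms with many clusters, in which each excitatory cell skips most cycles, have been proposed as a mechanism for sparse gamma oscillations [3]. A central aim of the theory is to predict the rhythm from the properties of the cells and synapses.

Ryu and Campbell [4] brought explicit coupling delays into this theory. Their network consists of identical excitable $E$-cells, which are not coupled to each other, and one inhibitory $J$-cell. They constructed synchronous solutions for sufficiently long delays and argued that delay favors synchronization. They left open the analysis of clustered patterns, and with it the question of which rhythms can arise from the interplay of delays, intrinsic properties and architecture.

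We show that, once there are enough clusters, the answer includes arbitrary computations. Our hypotheses are stated in Section 2. They say that the network has an ordinary stable $q$-cluster rhythm with brief excitation, and they restrict the slow kinetics of the $J$-cell. In the singular limit we prove the following.

1. Suppose that $q\ge3$, that the $J$-cell fires as early as a cluster can make it fire, and that its recovery is strictly slower than its decay. Then one slightly oversized cluster produces a number of stable rhythms that is exponential in the delay (Theorem 3.1).
2. If $q$ is large, then every such network, with every long enough delay and enough cells, stably simulates Turing machines on a tape of length proportional to the delay. It has stable rhythms of exponentially long period (Theorem 3.2 and Corollary 3.1).
3. If the $J$-cell is modified to give a long burst after a long pause, the computation can decide whether the network synchronizes. For a suitable fixed network, predicting synchronous firing is PSPACE-hard (Theorem 3.3 and Corollary 3.2).

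Theorem 3.4 carries these firing patterns over to the delay differential equations, for all time, when the time scales are sufficiently separated.

We use the geometric approach of fast threshold modulation [5, 6], which Rubin and Terman [2] applied to clustering without conduction delays. Delayed clustering has also been studied in phase models [7]. Delayed loops are known to be multistable [8, 9, 10], and Klinshov et al. [11] found exponentially many periodic regimes in an oscillator with delayed pulsatile feedback.

Computation has a separate literature. Recurrent and spiking networks can simulate Turing machines [12, 13], and predicting threshold circuits is PSPACE-complete [14]. Cluster states of identical oscillators can perform finite-state or logical operations on external inputs [15, 16]. One neuron with externally modulated delay loops can emulate a deep network [17]. In these constructions the weights, the coupling function or an external signal is chosen to carry the computation. In Theorem 3.2 the equations are given in advance. They are autonomous and symmetric in the $E$-cells, and only the initial state is chosen. We borrow two ideas: viewing a long delay as a spatial direction [18], and running a cyclic program on a queue, as in Cook's cyclic tag systems [19].

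Two difficulties arise. The first is to find a programmable operation. The size of a cluster sets the threshold of the $J$-cell for one cycle, and this threshold folds the axis of firing times at a point that we can choose. The second is stability. A single fold amplifies timing errors from one passage through the delay to the next. We arrange the folds in pairs that refer to the same rigid group of earlier pulses, and the errors then obey a maximum principle.

Section 2 describes the models and hypotheses. Section 3 contains the results and their proofs. Section 4 verifies the hypotheses for the explicit model of [4], and Section 5 discusses the scope of the results. The appendix treats small positive $\epsilon$.

## 2. The Models

### 2.1. Single cells

We measure time on the slow scale. A cell obeys
$$\epsilon x'=f(x,y),\qquad y'=g(x,y),$$
where $f$ and $g$ are smooth and $f_y>0$. The $x$-nullcline is cubic-shaped, with nondegenerate knees and attracting outer branches. The cell is *silent* on the left branch and *active* on the right branch. It *fires* when it jumps from left to right.

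### 2.2. Synaptic coupling and network architecture

The network of [4], with $N$ excitatory cells, is
$$
\begin{aligned}
\epsilon x_i'&=f(x_i,y_i)-g_{inh}\,s(x_J(t-\tau_J))\,(x_i-x_{inh}), & y_i'&=g(x_i,y_i),\\
\epsilon x_J'&=f_J(x_J,z)-g_{exc}\,\frac1N\sum_{i=1}^N s(x_i(t-\tau_E))\,(x_J-x_{exc}), & z'&=g_J(x_J,z).
\end{aligned}\tag{1}
$$
Shifting the time of the $E$-cells by $\tau_E$ shows that only $\tau=\tau_E+\tau_J$ matters. We therefore take $\tau_E=0$ and $\tau_J=\tau$.

For a constant input $m\in[0,1]$, let $y_L(m)$ and $y_R(m)$ be the heights of the left and right knees of an $E$-cell. Let $z_L(m)$ and $z_R(m)$ be those of the $J$-cell. We make three standing assumptions.

**(A1)** For every constant input the nullclines are cubic-shaped, with left branches in $x<\theta_-$ and right branches in $x>\theta_+$, where $\theta_-<\theta_+$. The function $s$ is Lipschitz with values in $[0,1]$. It equals $0$ for $x\le\theta_-$ and $1$ for $x\ge\theta_+$. On the parts of the branches that are visited, $x_i>x_{inh}$ and $x_J<x_{exc}$. In particular $z_L$ and $z_R$ have negative derivatives.

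**(A2)** For $m=0,1$, the slow flow of an $E$-cell on its left branch has a unique fixed point $y_F(m)$, which is hyperbolic and attracting, and
$$y_F(0)<y_L(0)<y_F(1)<y_L(1).$$
On the uninhibited right branch, $g<0$.

**(A3)** We have $g_J=G_-(z)$ for $x_J\le\theta_-$ and $g_J=G_+(z)$ for $x_J\ge\theta_+$. There is $z_F\in(z_R(0),z_L(0))$ such that $G_-(z_F)=0$, $G_->0$ on $[z_R(0),z_F)$, and $G_+<0$ on $[z_R(0),z_F]$.

Thus both cell types are excitable, and the $E$-cells fire by rebound. Assumption (A3) is the steep-sigmoid idealization of the kinetics in [4, 6].

In a *singular solution*, each cell follows the slow flow on an outer branch. It jumps to the other branch when it reaches a knee, or when a change of input removes its branch. A *stable rhythm* is a periodic singular solution for which small perturbations of the stored firing times and of all slow variables decay exponentially, up to a time shift. Perturbations that split a cluster are included.

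Let $Z(d)$ solve $Z'=G_-(Z)$ with $Z(0)=z_R(0)$, and define
$$A(d)=\int_{z_R(0)}^{Z(d)}\frac{dz}{|G_+(z)|},\qquad B(d)=d+A(d),\qquad R(m)=\inf\{d\ge0: Z(d)\ge z_L(m)\}.$$
If the $J$-cell is briefly excited after a silent gap $d$ and fires, it stays active for time $A(d)$. The number $R(m)$ is the shortest gap after which input $m$ can fire it. Let $W(y)$ be the active time of an uninhibited $E$-cell that fires at height $y$.

Our hypotheses concern an integer $q$, a gap $d_*>0$ and a number $\rho\in(0,1]$. Write $A_*=A(d_*)$.

**(H1)** $\rho\le A'\le1$ near $d_*$.

**(H2)** Consider an $E$-cell under periodic inhibition that is off for time $d_*$ and on for time $A_*$. It has a periodic response that fires at every $q$th release, at a height $y_*\in(y_L(0),y_F(1))$, and lies strictly below $y_L(0)$ at the other releases. The multiplier of this response has modulus less than one, and $W(y_*)<\min(d_*,A_*)$.

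**(H3)** $R(1/q)\le d_*$.

**Remark 2.1.** Hypotheses (H2) and (H3) describe an ordinary rhythm of $q$ equal clusters at the short delay $\tau=d_*$. Since $A'=G_-/|G_+|$, hypothesis (H1) compares the speeds on the two sides of the jump, as in the compression condition of [5]. With strict inequalities, all three hypotheses are open within the class (A1)–(A3).

## 3. Model Analysis

We first reduce clustered solutions to a recursion and give a stability criterion. We then treat few clusters, many clusters, and the transition to synchrony. Hypotheses (H1)–(H3) are assumed throughout.

### 3.1. Dynamics of clustered solutions

Divide the $E$-cells into nonempty clusters $\mathcal C_n$, indexed modulo $q$, containing fractions $m_n$ of the population. Let the $n$th active phase, or *pulse*, of the $J$-cell be $[t_n,e_n]$. Its *gap* is $t_n-e_{n-1}$ and its *cycle length* is $e_n-e_{n-1}$. When $k\ge2$ pulses are in transit, put
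$$r_n=e_{n-k}+\tau,\qquad d_n=r_n-e_{n-1}.$$
The $E$-cells are released from inhibition at the times $r_n$.

By (H2), we can surround the heights of the periodic response at successive releases by compact intervals
$$Y_0\subset(y_L(0),y_F(1)),\qquad Y_1,\dots,Y_{q-1}\subset(-\infty,y_L(0)),$$
with two properties. The map from one release to the next sends $Y_i$ into the interior of $Y_{i+1}$, with indices modulo $q$. The product of the Lipschitz constants of these $q$ maps is less than one.

Choose $\kappa>0$ so that both properties hold uniformly for pulses whose gap and duration are within $2\kappa$ of $d_*$ and $A_*$. Call such pulses *regular*. Decrease $\kappa$ so that (H1) holds within $2\kappa$ of $d_*$ and
$$2\kappa<W<\min(d_*,A_*)-5\kappa\quad\text{on }Y_0.\tag{2}$$

The network is *clustered at step $n$* if the last $k$ pulses are regular, the $E$-cells are silent on $[e_{n-1},r_n)$, and at time $r_n$ the cells of $\mathcal C_{n-i}$ lie in $Y_i$ for each $i$.

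**Lemma 3.1.** *Suppose that the network is clustered at step $n$, that $|d_n-d_*|<\kappa$, and that $R(m_n)<d_*+\kappa$. Then*
$$e_n=e_{n-1}+B\big(\max\{d_n,R(m_n)\}\big),\tag{3}$$
*and the network is clustered at step $n+1$.*

*Proof.* The $J$-cell has no input on $[e_{n-1},r_n)$ and stays silent. At time $r_n$ exactly the cells of $\mathcal C_n$ fire, and by (2) they all remain active for longer than $2\kappa$. By (A3), $z=Z(t-e_{n-1})$ while the $J$-cell is silent, whatever its input. Since $R(m_n)-d_n<2\kappa$, it fires at
$$t_n=e_{n-1}+\max\{d_n,R(m_n)\}.$$

It cannot jump down while $z>z_R(0)$. It needs time $A(t_n-e_{n-1})>A_*-\kappa$ to reach that level, and by (2) the volley has ended by then. This proves (3), and pulse $n$ is regular. Condition (2) also gives $e_n<r_{n+1}$. Between $r_n$ and $r_{n+1}$ the $E$-cells receive one regular pulse, which carries each $Y_i$ into $Y_{i+1}$. ∎

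Any regular history with $|d_n-d_*|<\kappa$ can be completed to a clustered state. It suffices to start the $E$-cells on their periodic response one release earlier.

**Remark 3.1.** The same argument applies with one pulse in transit. In that case $d_n=\tau$, so the cluster sizes determine all cycle lengths. The behavior described below is therefore due to the long delay.

Fix $d$ near $d_*$ and a small $h>0$. Define $u_n$, $b_n$ and $C$ by
$$e_n=nB(d)+hu_n,\qquad B(R(m_n))=B(d)+hb_n,\qquad \tau=d+(k-1)B(d)-hC.\tag{4}$$
Put
$$v_n=u_{n-1}-u_{n-k}+C,\qquad w_n=u_n-u_{n-k}+C,\qquad \psi(v)=\frac{A(d-hv)-A(d)}h.$$
Then $d_n=d-hv_n$, and (3) is exactly
$$w_n=\max\{v_n+b_n,\ \psi(v_n)\}.\tag{5}$$

We have $\psi(0)=0$ and $-1\le\psi'\le-\rho$ on the relevant range. Extend $\psi$ from that range to $\mathbb R$ with the same bounds. By Lemma 3.1, a solution of (5) gives a singular solution of (1) provided that
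$$|d-d_*|+h\sup_n\max(|v_n|,b_n)<\kappa.\tag{6}$$

Call step $n$ *late* if the first entry in (5) is the larger, and *prompt* otherwise. At a prompt step the $J$-cell fires as the volley arrives. At a late step it must first reach its knee.

**Stability.** A solution of (5) is a *block solution* with margin $\zeta>0$ if the two entries in (5) always differ by at least $\zeta$, and if the indices split into consecutive blocks of length at most $q$ with the following properties, for some $K\ge2$.

- Each block ends with a *plateau*, a run of steps that are all late except possibly the first.
- Block $j$ has an even number of prompt steps. For each such step $n$, the index $n-k$ lies in the plateau of block $j-K$.
- For every $n$ in block $j$, the index $n-k$ lies in block $j-K$ or later.

We start solutions at the beginning of a block.

**Lemma 3.2.** *Let $u$ be a block solution with margin $\zeta$. Let $\tilde u$ satisfy (5) with additive errors at most $\eta$, and let its initial values be within $\eta$ of those of $u$. Put $\delta_n=\tilde u_n-u_n$. There is $c_1\ge1$, depending only on $q$, such that if*
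$$\eta':=c_1K\rho^{-qK}\eta<\zeta/4,$$
*then the following hold.*

*(i) Each step has the same type for $\tilde u$ as for $u$, and $|\delta_n-\delta_{n'}|\le\eta'$ whenever $|n-n'|\le k$.*

*(ii) If the errors eventually vanish, $\delta_n$ converges exponentially to a constant.*

*(iii) Suppose that $u$ has periodic increments, and that the errors come only from changing $(b_n)$ by at most $\eta$ to another $q$-periodic sequence. Then the increments of $\tilde u$ converge to those of a block solution of the new recursion with periodic increments.*

*Proof.* We argue by induction on $n$, assuming that the types have agreed so far. Implied constants depend only on $q$. At a late step, $\delta_n=\delta_{n-1}+O(\eta)$. At a prompt step,
$$\delta_n-\delta_{n-k}=-\rho_n(\delta_{n-1}-\delta_{n-k})+O(\eta),\qquad \rho\le\rho_n\le1.$$

Let $\Delta_j$ be the last value of $\delta$ in block $j$. On the plateau of that block, $\delta_n=\Delta_j+O(\eta)$. Hence, throughout block $j$,
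$$\delta_n-\Delta_{j-K}=\pm\vartheta\,(\Delta_{j-1}-\Delta_{j-K})+O(\eta),\qquad \rho^q\le\vartheta\le1,\tag{7}$$
where $\vartheta$ depends on $n$ and the sign changes at each prompt step. The number of prompt steps is even, so
$$\Delta_j=\vartheta_j\Delta_{j-1}+(1-\vartheta_j)\Delta_{j-K}+O(\eta).$$

Group the blocks $K$ at a time, and let $\omega_i$ be the oscillation of $\Delta$ on group $i$. Up to $O(K\eta)$, each value in group $i+1$ is a convex combination of the values in group $i$, with weight at least $\rho^{qK}$ on the last of them. Therefore
$$\omega_{i+1}\le(1-\rho^{qK})\omega_i+O(K\eta),\tag{8}$$
and the range of $\Delta$ on each group lies within $O(K\eta)$ of the convex hull of the preceding one. Thus $\omega_i=O(K\rho^{-qK}\eta)$, and (7) gives the bound in (i). The difference of the entries in (5) is 2-Lipschitz in $v_n$, so the next step also has the same type. This closes the induction.

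When the errors vanish, (7) and (8) eventually hold without error terms. This gives (ii).

For (iii), note that $\tilde u$ is a block solution of the new recursion with margin $\zeta/4$. Let $T$ be a common period of $b$ and of the increments of $u$. The sequences $\tilde u_n$ and $\tilde u_{n+T}$ solve the same recursion and have the same types. The error-free estimates show that their difference converges exponentially to a constant. Hence the increments of $\tilde u$ converge to a $T$-periodic sequence. The recursion and the margin pass to the limit. ∎

A block solution with periodic increments that satisfies (6) gives a stable rhythm. Indeed, Lemma 3.2 controls the firing times, and the contraction on the intervals $Y_i$ controls each $E$-cell separately.

### 3.2. Few clusters

**Theorem 3.1.** *Suppose that*

*(i) $q\ge3$, $R(1/q)=d_*$ and $A'(d_*)<1$, and*

*(ii) $q-1$ clusters have the same fraction $m$, the remaining one has fraction $m_0>m$, and $m_0-m$ is sufficiently small.*

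*Then there is $c>0$ such that, for every sufficiently large $\tau$, the network has at least $2^{c\tau}$ stable rhythms with these clusters, distinct up to time shifts. The number of cells does not depend on $\tau$.*

*Proof.* Take $d=R(m)$, $b_*=5\rho^{-2}$ and $h=(B(d)-B(R(m_0)))/b_*$. Then $b_n=-b_*$ when $q\mid n$, and $b_n=0$ otherwise. Both $h$ and $|d-d_*|$ tend to zero with $m_0-m$.

For $w\in[1,2]$, let $\xi(w)\in[1,2\rho^{-2}]$ solve $\psi(\psi(\xi))=w$. Let $k=qK-1$ and $K_1=\lfloor K/2\rfloor$. Choose any $K$-periodic sequence $(\chi_j)$ that takes the value $\xi$ exactly $K_1$ times per period and equals $w+b_*$ otherwise. Define
$$s_j=s_{j-1}+w-\chi_j,\qquad C=w+K_1(\xi-w)+(K-K_1)b_*.$$
Then $s_j-s_{j-K}+C=w$.

Block $j$ consists of $qj,\dots,qj+q-1$. Put $u_n=s_j$ at all its indices except the first, and define $u_{qj}$ by (5). The first two steps refer to the plateau of block $j-K$, and $v_{qj}=\chi_j$.

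**Case I:** $\chi_j=\xi$. Since $b_*\ge2\xi+1$, the first step is prompt and gives $\psi(\xi)<0$. The second is then prompt and gives $w$.

**Case II:** $\chi_j=w+b_*$. Both steps are late and give $w$.

In both cases $0<s_{j-1}-u_{qj}\le b_*$. All remaining steps therefore have $w\le v_n\le w+b_*$ and are late. So $u$ is a block solution with periodic increments and $|v_n|\le2+b_*$. Condition (6) holds when $m_0-m$ is small. We obtain at least $\binom K{K_1}/K$ distinct stable rhythms.

By (4), their common delay depends continuously on $w$ and equals
$$K\Big[qB(d)-\frac h2\big(\xi(w)-w+b_*\big)\Big]+O(1).$$
The bracket is positive. It is not constant, because $|\psi'|<1$ makes $\xi(w)-w$ strictly increasing. Hence the ranges for consecutive large $K$ overlap, and every large $\tau$ occurs with $K$ comparable to $\tau$. ∎

### 3.3. Many clusters

The *fold* with vertex $p$ is the map
$$T_p(x)=\begin{cases}x,&x\ge p,\\ p+\psi(x-p),&x<p.\end{cases}$$
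It *reflects* the points to the left of $p$. Folds can produce any sufficiently small function on a finite set, with the parity that Lemma 3.2 requires.

**Lemma 3.3.** *Let $X=\{x_1<\dots<x_n\}$ have spacing at least $\alpha\in(0,1]$. Let $\varphi:X\to\mathbb R$ satisfy*
$$|\varphi|\le\lambda_n:=\frac\alpha8\Big(\frac{\rho^2}2\Big)^{n-1}.$$
*Then $\varphi$ is the restriction to $X$ of $2(n-1)$ folds followed by a translation. Each point is reflected an even number of times. At each fold, all points are at least $\rho\alpha/16$ from the vertex. Before the translation, all points and vertices lie in $[x_1-1,x_n+1]$.*

*Proof.* We construct folds, with vertices in $(x_1,x_n)$, that send each $x_i$ to
$$\bar x_i=x_n+\varphi(x_i)-\varphi(x_n).$$
For $n=1$ there is nothing to prove.

For $n\ge2$, let $l=x_n-x_{n-1}$ and $p_1=x_{n-1}+l/4$. Then $x'=T_{p_1}(x_{n-1})\le x_n-l/2$. Choose $t>0$ with
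$$t+\psi(-t)=\bar x_{n-1}-x',$$
and put $p_2=x'+t$. Since $|\bar x_{n-1}-x_n|\le2\lambda_n\le\rho l/8$, we have
$$t\ge\frac{3l}{16},\qquad p_2=\bar x_{n-1}-\psi(-t)\le x_n-\frac{\rho l}{16}.$$

The map $G=T_{p_2}\circ T_{p_1}$ fixes $x_n$ and sends $x_{n-1}$ to $\bar x_{n-1}$. It reflects every point within $\alpha/8$ of $x_{n-1}$ twice, at distance at least $l/16$ from each vertex. On that interval its slope lies in $[\rho^2,1]$.

Since $|\bar x_i-\bar x_{n-1}|\le2\lambda_n\le\rho^2\alpha/8$, for $i<n$ we can write
$$\bar x_i=G\big(x_{n-1}+\varphi_1(x_i)\big),\qquad |\varphi_1|\le2\rho^{-2}\lambda_n=\lambda_{n-1},\qquad \varphi_1(x_{n-1})=0.$$
Apply the induction hypothesis to $\varphi_1$, and then apply $G$. The earlier vertices lie to the left of $x_{n-1}$, so those folds fix $x_n$. ∎

**Theorem 3.2.** *For every alphabet $\mathcal A=\{0,\dots,M-1\}$, $M\ge2$, and every $\rho\in(0,1]$, there is $q_0(M,\rho)$ with the following property. Let the network satisfy (H1)–(H3) with $q\ge q_0$. Then there are $c,h>0$ such that, for every sufficiently large $\tau$, there exist*

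- *coprime integers $\nu,D$ with $\nu\ge c\tau$ and $3\nu\le D\le\tau/c$, and*
- *intervals $I_a$, $a\in\mathcal A$, at mutual distance at least $h/2$,*

*for which the following hold whenever $N\ge e^{\tau/c}$.*

*(i) Every rule $\Phi:\mathcal A^2\to\mathcal A$ is carried out by some partition of the $E$-cells into $q$ clusters. That is, for every sequence $(a_n)_{n\ge0}$ satisfying*
$$a_n=\Phi(a_{n-D+\nu},\,a_{n-D}),\qquad n\ge D,\tag{9}$$
*there is a singular solution with these clusters such that*
$$e_{qn}-e_{qn-1}\in I_{a_n}\quad\text{for all }n\ge2D.\tag{10}$$
*Its initial state is constructed from $a_0,\dots,a_{3D}$.*

*(ii) Property (10) holds for all singular solutions that start nearby.*

*(iii) If $(a_n)$ is periodic, there is a stable rhythm satisfying (10).*

*Proof.* **Step 1: a program for $\Phi$.** Consider recursions of the form
$$s_j=s_{j-K}+F_j(s_{j-1}-s_{j-K}).\tag{11}$$
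We use two kinds of instruction. A *copy* has $F_j(x)=x$, so that $s_j=s_{j-1}$. An *addition* has $F_j=\varphi$ on a finite set $X$ of possible differences, where $\varphi$ is small enough for Lemma 3.3. Adding zero is always possible.

Let $L\ge13$ be an integer not divisible by $3$, to be fixed below. Take
$$K\equiv1\pmod L,\qquad K\equiv0\pmod3.$$
Give index $j$ the *stage* $j\bmod L$ and the *position* $j\bmod3$. Call $j+K-1$ its *left neighbor*. This index has the same stage and the preceding position. The inputs in (11) are then $j-K$ and its left neighbor $j-1$, both at the preceding stage.

Neighbors in positions $0,1,2$ form a triple. Suppose that at stage $0$ a triple holds the symbol $a$, and the triple to its left holds $a'$. Write $\hat a=\Phi(a',a)$, and let $\hat a'$ be the corresponding symbol of the left triple. We prescribe the following values.

| Stage | Values in positions $0,1,2$ | Instructions producing them |
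|---|---|---|
| $0$ | $(0,\ a,\ 0)$ | |
| $1$ | $(0,\ a,\ \mu_1a)$ | copy, add $0$, add $\mu_1a$ |
| $2$ | $(\mu_1a',\ a,\ 0)$ | copy, add $0$, add $-\mu_1a$ |
| $3$ | $(0,\ a+\mu_2a',\ 0)$ | copy, add $\mu_2a'$, add $0$ |
| $4$ | $(0,\ 0,\ \mu_4\hat a)$ | copy, copy, add $\mu_4\hat a$ |
| $i=5,\dots,L-2$ | $(0,\ 0,\ \mu_i\hat a)$ | add $0$, copy, add $(\mu_i-\mu_{i-1})\hat a$ |
| $L-1$ | $(\hat a',\ 0,\ 0)$ | three copies |
| $L\equiv0$ | $(0,\ \hat a',\ 0)$ | three copies |

Here $\mu_4<\dots<\mu_{L-2}=1$. The differences seen by the nonzero additions are, in order,
$$a,\qquad(1-\mu_1)a,\qquad\mu_1a'-a,\qquad a+\mu_2a',\qquad-\mu_{i-1}\hat a.$$
If $0<\mu_1,\mu_2\le1/(2M)$, each difference determines the amount to be added.

Choose $\mu_1$, $\mu_2$ and $\mu_4$ successively small enough for Lemma 3.3. In the later stages the spacing is at least $\mu_4$, so sufficiently small equal increments take $\mu_i$ to $1$. This fixes $L$. All these numbers can be taken rational, and they depend only on $M$ and $\rho$.

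The indices with stage $0$ and position $1$ are $j_0+3Ln$, where $0\le j_0<3L$. Let them hold $a_n$. By the table, the symbol at such an index $j$ is $\Phi$ applied to the symbols at
$$j-LK+6(K-1)\quad\text{and}\quad j-LK+3(K-1).$$
This is (9) with
$$\nu=\frac{K-1}L,\qquad D=\frac K3-\nu.$$
Since $3D=1+(L-3)\nu$, these integers are coprime and $D\ge3\nu$.

Thus every sequence satisfying (9) defines, through the table, a solution of (11) for $j\ge(L+1)K$. We will start at $j=6LD$. Since $K\le4D$, the required history is defined and involves only $a_0,\dots,a_{3D}$.

**Step 2: reading the symbols.** Let $H$ be an integer at least $\operatorname{diam}X+3$ for every set $X$ above. At stage $1$, position $1$, the difference is $-a$. Begin this instruction with a fold at $H$, which we call the *probe*. Follow it by a fold whose vertex is one unit to the right of all the images.

These two folds reflect every point twice, and they reduce distances by at most the factor $\rho^2$. Lemma 3.3 with $\varphi=0$ completes the instruction. At the probe, the reflected point is at distance $H+a$ from the vertex. At every other fold, this distance is at most $H-1$.

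**Step 3: realizing the program in (5).** Let $\Gamma\ge1$ bound the absolute values of all $s_j$, all vertices, and all intermediate points in the instructions. It can be chosen depending only on $M$ and $\rho$. Put $C=\lceil5\Gamma/\rho\rceil$.

Block $j$ will begin with some *working* steps, during which $u_{n-k}=s_{j-K}$. The output $w_n$ of each working step is then the input $v_{n+1}$ of the next. The first input is $C+x$, where $x=s_{j-1}-s_{j-K}$. A fold $T_p$ is performed as follows.

1. Take $b_n=-C-p$. Since $x-p\ge-2\Gamma$ and $\psi(C+x)\le-4\Gamma$, this step is late and gives $x-p$.
2. Take $b_n=0$. This gives $T_p(x)-p\ge0$, and the step is prompt exactly when $x$ is reflected.
3. Take equal steps with $b_n\in[1/2,1]$ and total $C+p$. These are late and give $C+T_p(x)$.

A translation is performed by equal steps with $|b_n|\le1$. These are late, because their inputs and outputs are at least $C-\Gamma$. The working steps thus end with $w_n=C+F_j(x)$, that is, with $u_n=s_j$. Their number is at most some $n_0(M,\rho)$.

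Set $b_n=0$ on the rest of the block. We have $u_n\le2\Gamma$ at all steps. The remaining steps therefore have $v_n\ge C-3\Gamma\ge1$, so they are late and keep $u_n=s_j$.

Now put
$$q_0=3L(2n_0+6),\qquad \ell=\frac q{3L},\qquad k=\big\lfloor(K-\tfrac12)\ell\big\rfloor,$$
and let block $j$ begin at $\lfloor j\ell\rfloor$. If $n$ is a working step of block $j$, then
$$\frac\ell2-1<n-k-(j-K)\ell<\frac\ell2+n_0+1.$$
Since $\ell\ge2n_0+6$, the index $n-k$ lies in the plateau of block $j-K$, as required.

The instructions have period $3L$, so $(b_n)$ has period $q$. It depends on $\Phi$ but not on $(a_n)$. By Lemma 3.3, $u$ is a block solution. Its margin, and a common bound $\Gamma_1$ for $|v_n|$ and $|b_n|$, depend only on $M$ and $\rho$.

**Step 4: choosing the state of the network.** Fix $h$ with $h\Gamma_1<\kappa/4$, and let $d$ range over
$$\mathcal D=[d_*+\kappa/4,\ d_*+\kappa/2].$$
Then (6) holds. The admissible values of $k$ form an arithmetic progression with difference $q$. Since $B$ is increasing, the ranges of $d+(k-1)B(d)-hC$ for consecutive large admissible $k$ overlap. Every large $\tau$ therefore has the form (4), with $K$ comparable to $\tau$. Perform Steps 1–3 with the corresponding $d$ and $K$.

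Define $m_n$ by (4). Then $R(m_n)>d_*\ge R(1/q)$, so $0<m_n<1/q$. Round each fraction down to a multiple of $1/N$. Put all remaining cells in the cluster that fires at the prompt step of the probe. This lowers $b_n$ at a step that is always prompt, and so it does not change $u$. The other $b_n$ change by $O(1/N)$.

For $N\ge e^{\tau/c}$ with $c$ small, Lemma 3.2 applies with $\eta'\le1/10$, and (6) continues to hold. At the probe $v_n=-(H+a)$, so the cycle length lies in the interval $I_a$ with center $B(d+h(H+a))$ and radius $h/10$. These centers are at least $h$ apart. Renumbering the pulses gives (i). Statements (ii) and (iii) follow from Lemma 3.2. ∎

**Corollary 3.1.** *Fix a deterministic one-tape Turing machine. There is $M$ such that, under the hypotheses of Theorem 3.2, one partition into clusters simulates every computation of the machine that is confined to at most $D/2$ tape cells. Each machine step takes time $O(\tau)$. The initial state is constructed from the first $O(\tau)$ steps, and all later configurations are recorded in the cycle lengths of the $J$-cell.*

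*In particular, if $q$ exceeds a constant depending only on $\rho$, and $\tau,N$ are as in Theorem 3.2, there is a stable rhythm whose minimal period is at least $2^{c'\tau}$, with $c'>0$ independent of $\tau$.*

*Proof.* In the standard way, represent the machine by a nearest-neighbor cellular automaton that remains blank outside cells $1,\dots,V$, where $V\le D/2$. Split each step in two. First form pairs of adjacent symbols, and then compute each new symbol from two overlapping pairs. Identify a pair of blanks with the blank. This gives one rule $\Phi$ and an array
$$U(t,\xi)=\Phi\big(U(t-1,\xi-\tfrac12),\,U(t-1,\xi+\tfrac12)\big),\qquad \xi\in\mathbb Z+t/2,$$
which is blank outside $[\frac12,V+\frac12]$.

Put $P=D-\nu/2$, so that $P\ge V+3$ for large $\tau$. Since $D$ and $\nu$ are coprime, each integer $n$ has a unique representation
$$n=Pt-\nu\xi,\qquad t\in\mathbb Z,\quad\xi\in\mathbb Z+t/2,\quad-1\le\xi<P-1.$$
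Here $t\ge0$ if $n\ge0$, and $t\ge1$ if $n\ge D$. Define $a_n=U(t,\xi)$.

The two parents of $(t,\xi)$ have indices $n-D+\nu$ and $n-D$. If a parent falls outside the permitted range of $\xi$, then both it and its representative are blank. Hence (9) holds. For $n\le3D$ we have $t\le\nu+4$. Theorem 3.2 now gives the simulation.

For the last claim, use a cyclic binary counter with $V=\lfloor D/2\rfloor$. The sequence $(a_n)$ is periodic. If it has period $T$, then $U(t+2T,\cdot)=U(t,\cdot)$, so $T$ is at least the period of the counter. ∎

**Remark 3.2.** The machine may be universal. One threshold for $q$, depending only on $\rho$, therefore serves for all computations. The separation $h/2$ between symbols does not shrink as the delay grows.

### 3.4. Longer active phase for the $J$-cell

We now let the computation decide whether the network synchronizes. Write $\star$ for the largest symbol $M-1$, and put
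$$d^-=d+h(H+M-1.7),\qquad d^+=d+h(H+M-1.3).$$
By Steps 2–4, the gap at a probe that reads $\star$ exceeds $d^+$, and every other gap is less than $d^-$.

Given $\Lambda>0$, decrease $|G_+|$ smoothly on $(Z(d^-),Z(d^+))$, keeping it positive, until $A(d^+)\ge\Lambda$. Call the result the *modified network*. It satisfies (A1)–(A3). Its $J$-cell gives a burst of length at least $\Lambda$ when it fires after a gap longer than $d^+$.

**Theorem 3.3.** *Start the modified network in an initial state from Theorem 3.2(i), with $\tau$ sufficiently large. There is $\Lambda_0$, independent of $\tau$, such that the following hold.*

*(i) If $\star$ does not occur in $(a_n)$, the $q$ clusters fire in turn forever.*

*(ii) If $a_n=\star$ for some $n\ge2D$ and $\Lambda\ge\Lambda_0$, then at some time all $E$-cells fire simultaneously.*

*(iii) If in addition $\Lambda\ge\tau+\Lambda_0$, the solution converges to a stable synchronous rhythm of period $\tau+A(\tau)$.*

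*Proof.* The modification has no effect until a probe reads $\star$. This proves (i).

Otherwise, let $[t,e]$ be the pulse at the first such probe, so that $e-t\ge\Lambda$. All earlier pulses are regular, and the gap before this pulse is within $\kappa$ of $d_*$. At time $t+\tau$ the $E$-cells are therefore silent, with $y$ in a fixed compact set below $y_F(1)$. They are then inhibited until $e+\tau$. If $\Lambda_0$ is large, this brings them all above $y_L(0)$, and they fire together on release. This proves (ii).

If $\Lambda\ge\tau+\Lambda_0$, then $e>t+\tau$. All volleys caused by earlier pulses end during the long pulse, and they do not alter it. The $J$-cell then has no input on $[e,e+\tau)$.

Take $\tau>\max\{d^+,W(y_F(1))\}$. The common volley at time $e+\tau$ fires the $J$-cell, which stays active for time $A(\tau)\ge\Lambda$. The $E$-cells are silent again before this inhibition arrives. The cycle now repeats, and the $J$-cell has period $\tau+A(\tau)$.

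Every $E$-cell follows the same return map on $[y_L(0),y_F(1)]$. The uninhibited part of this map has derivative equal to $-W'(y)$ times a bounded slow speed. The inhibited part has derivative exponentially small in $\Lambda_0$, by (A2). For large $\Lambda_0$ the map is a contraction into the interior of the interval. All cells thus converge to one periodic response. A small change in the timing of the $J$-cell only shifts the phase of this rhythm. ∎

**Corollary 3.2.** *There is one network satisfying (A1)–(A3), with fixed cells, couplings and $N$, for which the following problem is PSPACE-hard. Given a delay $\tau$ from a fixed arithmetic progression, and a singular initial state described by $O(\tau)$ symbols, decide whether all $E$-cells ever fire simultaneously. The first such event can occur after a time exponential in $\tau$.*

*If the burst length $\Lambda$ may be chosen with the delay, the same statements hold for convergence to the synchronous rhythm.*

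*Proof.* We first remove the dependence of $N$ on $\tau$. Remark 4.1 below gives, for every $q\ge3$, a network satisfying (H1)–(H3) with $G_+=-G_-$ on the relevant range. Then $A(d)=d$, $\rho=1$ and $\psi(v)=-v$. The construction gives rational $b_n$, independent of $d$, $h$ and $K$.

Choose a rational $\bar m$ with $R(\bar m)$ in the interior of $\mathcal D$. Change $G_-=-G_+$ in a small neighborhood of $z_L(\bar m)$ so that
$$G_-(z_L(m))=-r\,z_L'(m)\quad\text{for }m\text{ near }\bar m,$$
with $r>0$ rational. This preserves $A(d)=d$ and (H1)–(H3), and it makes $R'=-1/r$ near $\bar m$.

Fix $d=R(\bar m)$ and a small rational $h$. Apart from the cluster that takes the remainder, the fractions are $m_n=\bar m-rhb_n/2$, which are rational. One value of $N$ realizes them exactly for all $K$. The delays (4) form an arithmetic progression. Since $d^\pm$ are now fixed, a single modification with $\Lambda=\Lambda_0$ serves for all these delays.

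The truth of quantified Boolean formulas is PSPACE-complete and can be decided in linear space [20]. Take a machine that does so, and let acceptance write a permanent symbol $\star$ that is otherwise unused. Given a formula, choose $K$ proportional to its length. By Corollary 3.1, the initial values $u_n$ can be computed in polynomial time, and they belong to a fixed finite set. By Theorem 3.3, simultaneous firing occurs exactly when the formula is true.

If the machine can also run a binary counter and accept on overflow, we obtain the exponential waiting time. The last statement follows from Theorem 3.3(iii). ∎

**Remark 3.3.** The hardness does not rely on exponentially precise data. Since $\rho=1$, Lemma 3.2 tolerates errors of order $1/\tau$ in the initial firing times and at every later step.

### 3.5. Small positive $\epsilon$

For $\epsilon>0$, define $e_n$ as the time at which the $n$th pulse of $x_J$ ends by crossing the middle of the strip $\theta_-\le x\le\theta_+$.

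**Theorem 3.4.** *Fix the network, $N$, $\tau$, and a solution from Theorem 3.1 or 3.2. For every $\eta>0$ there is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(i) For a nonempty open set of initial data, the solution of (1) has the same clusters firing in the same order. All its cycle lengths are within $\eta$ of the singular ones, for all time.*

*(ii) This remains true if arbitrary terms of size at most $\epsilon_0$ are added to the right-hand sides of (1).*

*(iii) Given a bound for $g_J$, the number $\epsilon_0$ does not depend on the shapes of $s$ and $g_J$ inside the strip.*

*The alternative in Theorem 3.3 also persists. The clusters remain separate in case (i) of that theorem. All $E$-cells fire within time $\eta$ of one another once in case (ii), and in every later cycle in case (iii).*

The proof is given in the appendix.

## 4. Application to the Simple Model

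We verify the hypotheses analytically for the equations simulated in [4], allowing the two cell types to have different half-activation levels. Take
$$f=3x-x^3+y,\qquad g=\lambda_E-\gamma_E\tanh(\beta_E(x-\delta_E))-y,$$
$$f_J=3x-x^3+z,\qquad g_J=-3-3\tanh(\beta_Jx)-z,\qquad s(x)=\big(1+e^{-x/\sigma}\big)^{-1},$$
with $g_{inh}=g_{exc}=1$ and $x_{inh}=-3$.

**Corollary 4.1.** *For every $q\ge3$ there are $\lambda_E,\gamma_E,\beta_E,\delta_E,x_{exc}$ for which these equations exhibit the firing patterns of Theorem 3.1, in the sense of Theorem 3.4. If $q\ge q_0(M,1/5)$, they also exhibit those of Theorem 3.2. Here $\tau$ and $N$ are as in those theorems, and $\epsilon$, $\sigma$ and $1/\beta_J$ must then be sufficiently small.*

*Proof.* All knees have $|x|\ge\sqrt{2/3}$, so we take $\theta_\pm=\pm1/2$. Replace $s$ and $\tanh(\beta_Jx)$ by functions that equal their limiting values outside the strip. The uniform error tends to zero with $\sigma$ and $1/\beta_J$. By Theorem 3.4(ii)–(iii), it suffices to verify the hypotheses after this replacement.

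For the $J$-cell, $G_-=-z$, $G_+=-6-z$ and $z_R(0)=-2$. Hence
$$Z(d)=-2e^{-d},\qquad A(d)=\ln\frac{3-e^{-d}}2,\qquad z_L(m)=2(1-m/3)^{3/2}-mx_{exc}.$$
Define $d_*$ by
$$qB(d_*)-\tfrac12A(d_*)=\ln5.\tag{12}$$
Then $e^{-d_*}\ge5^{-1/3}>1/2$. It follows that $1/5<A'(d_*)<1/2$ and $A_*<d_*$. Choose $x_{exc}$ so that $z_L(1/q)=Z(d_*)$. This gives $x_{exc}>8$ and $R(1/q)=d_*$. Thus (A1), (A3), (H1) and (H3) hold, as does condition (i) of Theorem 3.1.

For the $E$-cell, $y_R(0)=-2$, $y_L(0)=2$ and $y_L(1)>4$. Set $\lambda_E+\gamma_E=3$, and first let $\beta_E=\infty$. Then $y'=3-y$ for $x<\delta_E$, and
$$W(y)=\ln\frac{y+2\gamma_E-3}{2\gamma_E-5}.$$
Take $\gamma_E\ge4$ so large that $W(3)<A_*/4$. Choose $\delta_E\in(-\sqrt2,-1)$ with
$$\delta_E^3-3\delta_E>3-e^{A_*/2}.$$

Consider a cell that fires at time zero at height $y\in[2,3]$. After jumping down, it has height $3-5e^{W(y)-t}$ as long as $x<\delta_E$. By (12), this height is at most $3-e^{A_*/2}$ up to the start of the $q$th inhibitory pulse. So $x<\delta_E$ during the uninhibited silent phases, and the cell does not fire early. During inhibition, $x\le-\sqrt2<\delta_E$ for all heights up to $3$. At the $q$th release the height is
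$$\Pi(y)=3-e^{W(y)-A_*/2}\in(2,3).$$
Since $|\Pi'|\le W'\le1/7$, hypothesis (H2) holds.

As $\beta_E\to\infty$, the function $g$ converges in $C^1$ near the arcs just described. Hence (H2) holds for large finite $\beta_E$. For such $\beta_E$ we also have $y_F(0)<2$, while $y_F(1)$ is close to $3$, and $g<0$ on the right branch. The slow fields on the left branches have derivative at most $-1$. This gives (A2). ∎

**Remark 4.1.** The choice of the $E$-cell used only (12) and $A_*\le d_*$. It therefore also works for a $J$-cell with $G_-=-G_+=1$ on $[-2,-1]$, for which $A(d)=d$ when $d\le1$. With $x_{exc}$ again chosen so that $z_L(1/q)=Z(d_*)$, this is the network used in Corollary 3.2.

## 5. Discussion

In a globally inhibitory network, the partition into clusters is a form of memory. With a short delay it fixes the sequence of cycle lengths. With a long delay it acts as a program on the pulses in transit. Under (H1)–(H3), with enough clusters and cells, this mechanism is present at every sufficiently long delay and needs no adjustment of the synapses.

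The results complement those of Ryu and Campbell. The synchronous rhythm in Theorem 3.3(iii) is of the kind they constructed, with a long inhibitory active phase and a long delay, and it is stable. Nevertheless, membership in its basin of attraction is PSPACE-hard for the networks of Corollary 3.2. Unless $\mathrm P=\mathrm{PSPACE}$, no criterion that can be evaluated in polynomial time predicts synchronization from the initial state throughout this class of models.

The results have limits. The threshold $q_0$ is large and has not been optimized, and we do not claim that thalamic circuits compute in this way. For general $\rho$, our sufficient population size is exponential in the delay, although a fixed population suffices in Corollary 3.2. That corollary concerns singular solutions and uses a specially chosen $J$-cell. The permitted $\epsilon$, and the permitted departure from (A3), depend on the delay. For $\epsilon>0$ we prove that the firing patterns persist for all time on open sets, but not that they are exponentially stable periodic orbits. It remains open whether two or three clusters suffice for universality, and whether the mechanism survives in thalamic models with several slow variables.

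## Appendix A. Proof of Theorem 3.4

Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon_0$, uniformly in the pulse number. Write the fast equation of a cell as
$$\epsilon x'=F(x,y,m(t))+o(1),$$
where $F$ is monotone in the input $m$. Outside any fixed neighborhood of the nullcline, $x'$ has the sign of $F$ and size of order $1/\epsilon$, while the slow variable has bounded speed. This gives three standard facts (compare [21]).

**(a) Slow motion.** Under constant input, suppose that a cell starts in the basin of an outer branch, at a fixed distance from the boundary of that basin. It comes within $o(1)$ of the branch in time $o(1)$, and stays there until it nears the knee. By Gronwall's inequality, its slow variable follows the singular one with error $o(1)$ over bounded times.

**(b) Jumps at a knee.** Under constant input, a cell that reaches a knee with nonzero slow speed jumps within $o(1)$ of the singular time. Indeed, the slow speed is bounded away from zero in a small box around the knee. The cell must soon leave the box, and the sign of $F$ lets it leave only toward the strip. Between the box and a small neighborhood of the opposite branch, $F$ is bounded away from zero. The cell therefore crosses the strip once, in time $O(\epsilon)$.

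**(c) Changes of input.** Suppose that the input varies arbitrarily between two levels during a time $o(1)$. The slow variable changes by $o(1)$. If the cell's branch exists at both levels with a fixed margin, take the knee that is closer in the slow variable. By monotonicity, the vertical line through it is a barrier for all intermediate inputs, and the cell keeps its phase. If the branch is absent at the final level with a fixed margin, the fast equation has a single attracting equilibrium. The cell is then near the opposite branch a time $o(1)$ later. The same barrier argument keeps the $J$-cell active under any input while $z>z_R(0)+o(1)$.

We now repeat the induction of Lemma 3.1. Assume that the earlier pulses are regular, and that their synaptic outputs switch within windows of length $o(1)$. Assume also that $z(e_{n-1})=z_R(0)+o(1)$, and that the $E$-cells reach the release $r_n$ in the silent phase, with $\mathcal C_{n-i}$ in $Y_i$.

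By (c), exactly the cluster $\mathcal C_n$ fires, within $o(1)$ of $r_n$. The input to the $J$-cell stays between $0$ and $m_n$ during this transition. The step has a fixed margin. So (c) applies at a prompt step, and (a)–(b) apply at a late step. In either case the $J$-cell fires at
$$e_{n-1}+\max\{d_n,R(m_n)\}+o(1).$$

It remains active while the volley ends. It then has zero input for a fixed positive time before reaching $z_R(0)$. By (a), (b) and (A3), equation (3) holds with error $o(1)$. The release maps of the $E$-cells also have error $o(1)$. This error is absorbed because each $Y_i$ is mapped into the interior of $Y_{i+1}$.

The transition windows do not widen from cycle to cycle. Each downward jump of the $J$-cell occurs at a knee under zero input. Its width, and the error in $z(e_n)$, are therefore bounded by (b) alone, independently of earlier errors. The windows for the ensuing release, volley and upward jump follow from this one by a bounded number of applications of (b) and (c).

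Thus (5) holds with a uniform error $o(1)$. Lemma 3.2(i) keeps the types, the margins and condition (6) valid at the next step, which closes the induction. It also bounds the errors in all cycle lengths by $o(1)$.

To start the induction, take the singular history and interpolate its jumps over intervals of length $\epsilon$. All sufficiently close continuous histories satisfy the same induction hypothesis. The argument allowed additive errors throughout. Inside the strip it used only $0\le s\le1$ and a bound for $g_J$. This proves (i)–(iii).

In the modified network, the same induction applies until a probe reads $\star$. Facts (a)–(c) then apply to each step in the proof of Theorem 3.3, where all the inequalities have fixed margins. In case (iii), every later cycle again ends at the knee $z_R(0)$, with all $E$-cells close to $y_F(1)$ at the following release. The estimates are therefore uniform over all cycles. ∎
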